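# A Short Regret Analysis of UCB-BV for Bandits with Budget Constraint and Variable Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with a budget constraint and variable costs (MAB-BV), each pull earns a random reward and uses a random part of the budget. Ding, Qin, Zhang and Liu (2013) introduced the algorithms UCB-BV1 and UCB-BV2 for this problem and stated explicit $O(\ln B)$ regret bounds. We give one short proof of both bounds, with the original constants and for every budget. It needs no induction on the budget and no implicit estimates of the stopping time, and its only concentration tool is Hoeffding's inequality. It also allows continuous costs and improves the dependence on the gaps from $1/\Delta_i^2$ to $1/\Delta_i$. We treat an index with a nonpositive denominator as infinite, and show that the bounds are false without a convention of this kind.

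## Introduction

Budgeted bandits model sequential decisions in which every action must be paid for, such as bidding for advertisements or renting cloud machines. Fixed costs were studied first (Tran-Thanh et al. 2010; 2012). Ding et al. (2013) allowed random costs and proposed two upper confidence bound (UCB) algorithms. UCB-BV1 is given a lower bound on the expected costs, while UCB-BV2 estimates one from its observations.

Their analysis has four stages. An induction over the possible budgets bounds the optimal reward. A second induction treats a single-armed process and leads to upper and lower estimates of the stopping time. The suboptimal pulls are then counted conditionally on the stopping time. Finally, the regret is split into two terms that are bounded separately. UCB-BV2 needs a further proof, which is deferred to a supplement that we have not seen.

Later work simplified parts of this plan for other algorithms. Closest to ours are Xia et al. (2015), who reduce regret to expected pull counts in order to analyze Thompson sampling, and Flajolet and Jaillet (2015), who control the pull counts of a different UCB index through the expected horizon. Zhou and Tomlin (2018) extend UCB-BV1 to multiple plays, using a wider confidence radius and keeping the two-sided stopping time estimate. Xu and Xu (2025) give a budget-based analysis of two new algorithms. Krishnamurthy (2025) gives short proofs for optimistic algorithms with a fixed horizon and no costs. We know of no later proof of the original bounds for the two original algorithms.

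Our proof rests on two lemmas. The first is the reduction of Xia et al. (2015), which we obtain from a single use of Wald's identity (Wald 1944). It replaces both inductions, the stopping time estimates and the splitting of the regret. The second is deterministic and covers both algorithms. Its new point is that the estimated minimal cost in UCB-BV2 never has to be shown to converge. Either the arm that looks cheapest is well sampled, or its exploration term is large and is still dominated by the index of the pulled arm. Both cases give the same inequality.

## Problem Setup

There are $K\ge2$ arms. Each arm $i$ has an i.i.d. sequence of reward–cost pairs in $[0,1]^2$, with means $\mu_i^r$ and $\mu_i^c>0$, and its $n$-th pull reveals the $n$-th pair. Different arms are independent. The two entries of a pair may be dependent, and costs need not be discrete.

We let every policy $a$ run forever, and write $Z_t$ for the total cost of its first $t$ pulls. Given a budget $B\ge0$, its reward $R_a$ is the sum of the rewards of the pulls $t$ with $Z_t\le B$. Its regret is $R^*-E[R_a]$, where $R^*$ is the supremum of the expected reward over policies that know the distributions.

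Write
$$\theta_i=\frac{\mu_i^r}{\mu_i^c},\qquad \theta=\max_i\theta_i,\qquad \Delta_i=\theta-\theta_i ,$$
and let $*$ denote the maximizing arm. The bound of Ding et al. divides by $\Delta_i$, so we assume, as it does, that $\Delta_i>0$ for $i\ne *$. Fix $0<\lambda\le\min_i\mu_i^c$ and put $A=1+1/\lambda$. Then
$$\Delta_i\le\theta\le 1/\mu_*^c\le1/\lambda,\qquad 1+\theta\le A,\qquad A\ge2 .$$

We use Hoeffding's inequality (Hoeffding 1963) in the following form. If $n$ i.i.d. variables lie in an interval of length $w$, their average exceeds its mean by at least $x>0$ with probability at most $e^{-2nx^2/w^2}$. The same bound holds for deviations below the mean.

## Algorithms

Both algorithms start with one pull of each arm. After $t\ge K$ pulls, let $n_i$, $\bar r_i$ and $\bar c_i$ be the pull count, average reward and average cost of arm $i$. We suppress their dependence on $t$. Put
$$\epsilon_i=\sqrt{\frac{\ln t}{n_i}},\qquad \hat\lambda=\min_j\bar c_j .$$
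The next pull goes to an arm that maximizes the index $D_i=\bar r_i/\bar c_i+f(\epsilon_i)$, where
$$f(\epsilon)=\frac{A\epsilon}{\lambda-\epsilon}\quad\text{(UCB-BV1)},\qquad\quad f(\epsilon)=\frac{\epsilon}{\hat\lambda}\Big(1+\frac1{\hat\lambda-\epsilon}\Big)\quad\text{(UCB-BV2)}.$$
For UCB-BV2, the number $\lambda$ appears only in the analysis.

**Convention.** We set $f(\epsilon)$ or $D_i$ to $+\infty$ whenever one of its denominators is not positive. Among arms of infinite index, one with the fewest pulls is chosen. Other ties are broken arbitrarily.

Ding et al. leave these cases unspecified, although their proof treats the denominators as positive. Infinite indices are a usual remedy (Cayci, Eryilmaz, and Srikant 2020; see also Heyden et al. 2023). The Discussions section shows that neither part of the convention can simply be dropped.

In each round, all arms share the same function $f$, and $f(\epsilon)/\epsilon$ is nondecreasing.

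## Regret Analysis

We first reduce the regret to pull counts, and then determine when a well-sampled suboptimal arm can still be pulled. The regret bounds follow by adding up the probabilities of these occasions.

### Reward of a Budgeted Policy

**Lemma 1.** *For any policy $a$, let $\tau$ be the least $t\ge0$ with $Z_t>B-1$, and let $N_i$ count the pulls of arm $i$ among the first $\tau$. Then $E[\tau]\le B/\lambda$ and*
$$R^*-E[R_a]\le2\theta+\sum_{i\ne*}\Delta_iE[N_i].$$

*Proof.* Define $\tau$ and $N_i$ with any level $x\ge-1$ in place of $B-1$. Pull $t$ is among the first $\tau$ exactly when $Z_{t-1}\le x$, which is decided before its outcome is seen. Summing over $t$, the first $\tau$ pulls have expected cost $\sum_i\mu_i^cE[N_i]$ and expected reward $\sum_i\mu_i^rE[N_i]$.

Their cost is at most $x+1$. Hence $\lambda E[\tau]\le x+1$, so $\tau$ is finite almost surely and $x<Z_\tau\le x+1$. Since $\mu_i^r=(\theta-\Delta_i)\mu_i^c$, their expected reward is
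$$\theta E[Z_\tau]-\sum_i\mu_i^c\Delta_iE[N_i].$$

For $x=B$, these pulls include all rewarded pulls, whatever the policy. Thus $R^*\le\theta(B+1)$. For $x=B-1$, all of these pulls are rewarded. Thus $E[R_a]\ge\theta(B-1)-\sum_i\Delta_iE[N_i]$. □

### Late Pulls of UCB-BV Algorithms

Let $k=1$ for UCB-BV1 and $k=3$ for UCB-BV2. For $i\ne*$, define
$$C=A+k\theta+\tfrac78(1+\theta),\qquad u=\frac{\lambda\theta}{A+k\theta},\qquad \eta_i=\frac{\lambda\Delta_i}{C},\qquad \gamma_i=\frac{(1+\theta)\eta_i}{8\lambda}.$$
These are chosen so that
$$\frac{Au}{\lambda-ku}=\theta,\qquad\quad \Delta_i=\frac{\eta_i}{u}\,\theta+7\gamma_i. \tag{1}$$
Note that $\eta_i<u\le1/2$. The second identity divides the gap into three shares: $\theta\eta_i/u$ for the exploration term, $6\gamma_i$ for the sampling error of arm $i$, and $\gamma_i$ for that of arm $*$.

Call a pull of arm $i\ne*$ *late* if it is made after initialization and with $\epsilon_i<\eta_i$.

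**Lemma 2.** *When a late pull of arm $i$ is made, at least one of the following holds:*

- *(a) $\bar r_i\ge(\theta_i+6\gamma_i)\,\bar c_i$;*
- *(b) $\bar r_*<\mu_*^r-\epsilon_*-\eta_i/8$ or $\bar c_*>\mu_*^c+\epsilon_*+\eta_i/8$;*
- *(c) some arm $j$ has $\epsilon_j\le u$ and $\bar c_j<\lambda-u$.*

*Proof.* Suppose all three fail. We show that $D_i<\theta-\gamma_i\le D_*$, which contradicts the choice of $i$.

First we claim that
$$f(u)<\infty\qquad\text{and}\qquad f(u)\le\max(\theta,D_i). \tag{2}$$
For UCB-BV1, $f(u)=\theta$ by (1). For UCB-BV2, take $j$ with $\bar c_j=\hat\lambda$. If $\epsilon_j\le u$, then $\hat\lambda\ge\lambda-u$ because (c) fails, and
$$f(u)\le\frac u{\lambda-u}+\frac u{(\lambda-u)(\lambda-2u)}\le\frac u{\lambda-3u}+\frac u{\lambda(\lambda-3u)}=\theta .$$
If $\epsilon_j>u$, then $j$ has fewer pulls than $i$ and was passed over. So $D_j$ is finite, and $f(u)\le f(\epsilon_j)\le D_j\le D_i$. This proves (2).

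Since (a) fails, $\bar c_i>0$ and $\bar r_i/\bar c_i<\theta_i+6\gamma_i$. Since $f(\epsilon)/\epsilon$ is nondecreasing, $f(\epsilon_i)\le(\eta_i/u)f(u)$. Hence $D_i$ is finite, and (1) and (2) give
$$D_i<\theta-\gamma_i+\frac{\eta_i}u\max(0,\,D_i-\theta).$$
As $\eta_i<u$, this excludes $D_i>\theta$. Therefore $D_i<\theta-\gamma_i$.

For the optimal arm we may assume that $D_*$ is finite. Put $r=\mu_*^r-\eta_i/8$ and $c=\mu_*^c+\eta_i/8$. Since (b) fails, $\bar r_*\ge r-\epsilon_*$ and $\bar c_*\le c+\epsilon_*$. We have $\lambda\le c$ for UCB-BV1, and $\hat\lambda\le\bar c_*\le c+\epsilon_*$ for UCB-BV2. In either case
$$D_*\ge\frac{r-\epsilon_*}{c+\epsilon_*}+\frac{\epsilon_*(1+1/c)}{c+\epsilon_*}=\frac{r+\epsilon_*/c}{c+\epsilon_*}\ge\frac rc=\theta-\frac{(1+\theta)\eta_i}{8c}\ge\theta-\gamma_i ,$$
where the second inequality uses $r\le1$. □

### Regret Bounds for UCB-BV Algorithms

We count pulls by the threshold method of Auer, Cesa-Bianchi, and Fischer (2002). The small margin in (b), which makes a union bound over the sample size affordable, is also a standard device (Lattimore and Szepesvári 2020, Chapter 8).

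**Theorem 1.** *Let $T=(B+1)/\lambda$. Both algorithms satisfy*
$$R^*-E[R_a]\le\sum_{i\ne*}\Big(\frac{C^2}{\lambda^2\Delta_i}\ln T+8\theta\Big).$$

*Proof.* Fix $i\ne*$ and let $d=\eta_i^{-2}$. Apart from the initial one, a pull of $i$ that is not late has $1\le n_i\le d\ln t$. So at most $1+d\ln(\tau+1)$ of the pulls counted by $N_i$ are not late. By Jensen's inequality and Lemma 1, their expected number is at most $1+d\ln T$.

Next consider late pulls. From $C\ge\frac{23}8+\frac{15}8\theta\ge\frac{19}4\lambda\Delta_i$ we get $d>22>e^3$. A late pull has $t>n_i>d\ln t$ with $t\ge2$. This forces $t>e$, then $t>d$, and finally
$$t-1\ge n_i>d\ln d>3d. \tag{3}$$
We count the late pulls in each case of Lemma 2, using $\sum_{n\ge x}e^{-vn}\le(1+1/v)e^{-vx}$ and $\sum_{t-1>x}t^{-2}\le1/x$.

*Case (a).* Let $\vartheta=\theta_i+6\gamma_i\le\theta$. For arm $i$, the reward minus $\vartheta$ times the cost lies in an interval of length $1+\theta$. Its mean is $-6\gamma_i\mu_i^c\le-\frac34(1+\theta)\eta_i$. So the first $n$ samples satisfy (a) with probability at most $e^{-9n/(8d)}\le e^{-n/d}$. Each value of $n_i$ accounts for at most one pull of $i$. By (3), the expected count is at most
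$$\sum_{n\ge d\ln d}e^{-n/d}\le\frac{1+d}d<1.1 .$$

*Case (b).* A union bound over the value $n$ of $n_*$ shows that (b) holds at time $t$ with probability at most
$$2\sum_{n\ge1}e^{-2n\left(\sqrt{(\ln t)/n}+\eta_i/8\right)^2}\le\frac2{t^2}\int_0^\infty e^{-\frac12\eta_i\sqrt{y\ln t}}\,\mathrm dy=\frac{16d}{t^2\ln t}.$$
The times allowed by (3) have $t-1>3d$ and $\ln t>3$. The expected count is therefore at most $16/9<1.8$.

*Case (c).* This event does not depend on $i$, so we count it once for all arms. At time $t$ its probability is at most
$$K\sum_{n\ge u^{-2}\ln t}e^{-2nu^2}\le\frac K{t^2}\Big(1+\frac1{2u^2}\Big)\le\frac K{u^2t^2}.$$
By (3), every late pull of every arm has $t-1>u^{-2}$. The expected count is therefore at most $K$.

Lemma 1 now bounds the regret by
$$2\theta+K\theta+\sum_{i\ne*}\Delta_i\big(\eta_i^{-2}\ln T+4\big).$$
The claim follows from $\Delta_i\le\theta$ and $K+2\le4(K-1)$. □

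The original bound follows by comparing constants.

**Theorem 2** (Ding et al. 2013, Theorem 1). *For $i\ne*$, let*
$$\delta_i=\Big(\frac{2+2/\lambda+k\Delta_i}{\lambda\Delta_i}\Big)^2,$$
*and let $\rho_i=2(1+\pi^2/3)$ for UCB-BV1 and $\rho_i=3(1+\pi^2/3)$ for UCB-BV2. Put*
$$\delta=\sum_{i\ne*}\delta_i,\quad \rho=\sum_{i\ne*}\rho_i,\quad \alpha=\sum_{i:\,\mu_i^r<\mu_*^r}\delta_i(\mu_*^r-\mu_i^r),\quad \beta=\sum_{i\ne*}\rho_i(\mu_i^r-\mu_*^r),$$
$$L=\frac{B+1}{\mu_*^c},\qquad H=2\big(L+\delta\ln(2\delta)+\rho\big).$$
*Then*
$$R^*-E[R_a]\le\alpha\ln(L+\delta\ln H+\rho)+\theta\,(\delta\ln H+\rho+\mu_*^c+1)+\beta. \tag{4}$$

*Proof.* We have $\delta_i\ge16>\rho_i>8$. So the first logarithm in (4) exceeds $1$, and the first and last terms sum to at least $\alpha+\beta\ge0$. The right side of (4) is thus at least $\sum_{i\ne*}\theta(\delta_i\ln H+8)$. By Theorem 1, it suffices to show that
$$x\,C^2\ln T\le(2A+k\theta x)^2\ln H,\qquad\text{where } x=\Delta_i/\theta\in(0,1].$$

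Let $S=2A+k\theta$. Since $k\theta\le3A$, we have $(2A+k\theta x)/S\ge(2+3x)/5$. Also $(2+3x)^2\ge24x$. It therefore suffices to show that
$$(C/S)^2\ln T\le\tfrac{24}{25}\ln H. \tag{5}$$

If $\mu_*^c\le2\lambda$, then $T\le2L\le H$. Moreover $C\le S-A/8\le\frac{39}{40}S$. Now (5) follows from $(39/40)^2<24/25$.

If $\mu_*^c>2\lambda$, then both $1$ and $\theta$ are below $1/(2\lambda)$, so
$$7S-8C=6/\lambda-1-(k+7)\theta>0 .$$
Moreover $H\ge\delta_i\ge(\lambda^2\theta)^{-2}\ge(\mu_*^c/\lambda)^4$, so $T=L\mu_*^c/\lambda\le H^{5/4}$. Now (5) follows from $\frac54(7/8)^2<24/25$. □

## Discussions

**Random sample sizes.** The original proof applies Hoeffding's inequality at the random sample size $n_i$, and does so conditionally on the stopping time. Both steps need further justification. Above, the inequality is applied only to a fixed number of samples of a fixed arm. Late pulls are counted over the whole infinite run, so no conditioning arises.

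**Negative denominators.** If the index formulas are evaluated literally when a denominator is negative, both algorithms can have linear regret. Take unit costs and $\lambda=1$. Let arm 1 have Bernoulli$(3/4)$ rewards and let arm 2 always pay $1/2$. Both formulas give $f(\epsilon)\le-2$ for $1<\epsilon\le\sqrt2$.

With probability $1/4$, the first reward of arm 1 is zero. The third pull then goes to arm 2, so $n_1<\ln t$ at $t=3$. Whenever $n_1<\ln t$, we have $n_2>\ln t$ and $D_2>0$. Arm 1 can then be pulled only if $\epsilon_1>\sqrt2$, in which case $n_1+1\le2n_1<\ln t$. Hence $n_1<\ln t$ forever.

**Ties at infinity.** Suppose UCB-BV2 resolves these ties by a fixed order that begins with a suboptimal arm. If the first cost of another arm is zero, then $\hat\lambda=0$ and all indices are infinite. The suboptimal arm is then pulled forever. Preferring the least pulled arm prevents this. Our proof for UCB-BV1 does not use the tie rule.

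**Fixed costs.** Deterministic costs are a special case of the model. Taking $\lambda=\min_i\mu_i^c$ in Theorem 2 therefore also gives Corollary 1 of Ding et al. (2013).

## Conclusions and Future Work

The regret bounds of UCB-BV1 and UCB-BV2 follow from Wald's identity, one deterministic comparison of indices, and three sums of Hoeffding bounds. The only fact needed about the horizon is $E[\tau]\le B/\lambda$. The coefficient of $\ln B$ in Theorem 1 is of order $\sum_{i\ne*}\lambda^{-4}\Delta_i^{-1}$ for both algorithms, so estimating the minimal cost changes this bound by only an absolute constant factor. It would be interesting to see whether inequality (2) extends to multiple plays or to several budgets.
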